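# From Schumacher–Westmoreland to optimal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stabiliser codes under Pauli noise, the Petz, Schumacher–Westmoreland (SW) and maximum-likelihood recoveries belong to one family. Each samples a correction from a power $\alpha$ of the posterior, with $\alpha=1,2,\infty$. We ask whether this family, together with its uniform approach to the optimum, extends to arbitrary noise. For any finite-dimensional code, known noise channel and fixed input state, we construct an explicit sequence of recovery channels that starts at SW. The best of the first $n$ has entanglement fidelity at least $(F_\mathrm{e}^\mathrm{opt})^{1+1/(2n)}$. Its error $1-F_\mathrm{e}^2$ is therefore within a factor $1+1/(2n)$ of optimal, however large the code and however small the optimal error. For stabiliser codes with Pauli noise and a maximally mixed input, the $k$th channel is exactly the $\alpha=2k$ decoder, and the exponent in our bound cannot be lowered. We also find the exact worst-case error ratio of SW recovery over all codes and noise channels. It is $1.2232\ldots$, below the known bound $5/4$ and above the Pauli value $(1+\sqrt2)/2$.

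---

***Introduction —*** The best recovery channel for a given code and noise is the solution of a semidefinite program [1]. To reason about it, one usually substitutes a channel that can be written down. The standard choice is the Petz recovery, whose error is at most twice the optimal one [2]. Kim [3] recently showed that the Petz and Schumacher–Westmoreland (SW) [4] recovery schemes both attain the optimal threshold. A threshold, however, does not fix the logical error rate below it, the fidelity at it, or the decay of the fidelity above it.

For Pauli noise, these gaps can be closed by turning one dial. Let $p(\ell,s)$ be the joint probability of logical error $\ell$ and syndrome $s$, and consider the decoder that samples its correction from

$$
q_\alpha(\ell|s)=\frac{p(\ell,s)^\alpha}{\sum_{\ell'}p(\ell',s)^\alpha}. \tag{1}
$$

This is the $\alpha$-likelihood decoder of classical information theory [5]. Kim found that, on qubit CSS codes, the Petz, SW and maximum-likelihood (ML) recoveries are the cases $\alpha=1,2,\infty$. The error of Eq. (1) exceeds the optimal error by a *relative* amount $O(1/\alpha)$, uniformly over codes and noise strengths.

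In this work, we ask whether such a dial exists for arbitrary noise, where there need not be a syndrome or a posterior. It should be explicit, reduce to Eq. (1) for Pauli noise, and approach the optimum at the same uniform rate.

There are two candidates in the literature. The first raises the noisy state to the power $\alpha$. Tyson introduced the quadratic recovery and proved a factor-two guarantee for it [6]. Li, Zheng and Jiang [7] treated all powers and reduced the factor to $5/4$ at $\alpha=2$, leaving the sharp constant open. They also showed that for general noise even the Petz guarantee fails once $\alpha>3$.

The second candidate is the Reimpell–Werner iteration [8]. Ru, Li, Gao and Jiang [9] proved that it converges to the optimum from any positive definite starting point. Their rate is additive and holds asymptotically for each fixed problem.

Here, we construct a family with all three properties. We regard SW recovery as built from a trial state of the environment, and update the logarithm of that state. We then determine the exact worst case of SW recovery itself, and show that no fixed power of the noisy state is uniformly close to optimal. Table I summarises the guarantees.

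| Recovery | Lower bound on $f=F_\mathrm{e}^2$ | Worst case of $(1-f)/(1-f_\mathrm{opt})$ |
|---|---|---|
| Petz [2] | $f_\mathrm{opt}^2$ | at most $2$ |
| SW, previous best [7] | $2f_\mathrm{opt}^{3/2}/(1+f_\mathrm{opt}^{1/2})$ | at most $5/4$ |
| SW, Theorem 2 | $1-\kappa(1-f_\mathrm{opt})$ | exactly $\kappa=1.2232\ldots$ |
| Best of $n$ levels, Corollary 1 | $f_\mathrm{opt}^{1+1/(2n)}$ | between $1+\frac1{8n}$ and $1+\frac1{2n}$ |

TABLE I. Guarantees over all finite-dimensional codes and noise channels.

The logarithmic update, and its analysis by the Golden–Thompson inequality, are adapted from the tomography algorithm of Lin, Cheng and Li [10], which builds on Cover's portfolio algorithm [11]. Quantum Blahut–Arimoto algorithms are similar [12]. Their general guarantees are additive and grow with the logarithm of the dimension. What is special to recovery is that the optimal trial state is dominated, as an operator, by the one SW uses. This removes the dimension and makes the guarantee relative.

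***Seeded recovery channels and two-way bounds —*** All spaces are finite-dimensional. A logical system $A$ of dimension $d$ is entangled with a reference $R$ in a pure state $\Phi$. We write $\omega=\Phi_R$, and restrict to supports so that $\Phi$ has full Schmidt rank. The case $\omega=\mathbb 1/d$ is called the Bell input.

Encoding and noise take $A$ to $Q$, and $\Phi$ to a state $\rho$ on $RQ$. We restrict $Q$ to the support of $\rho_Q$. A recovery is a channel $\mathcal R$ from $Q$ to $A$. With the root fidelity $F_\mathrm{e}$ of Ref. [3], we set

$$
f(\mathcal R)=F_\mathrm{e}(\mathcal R)^2=\operatorname{tr}[\rho M],\qquad M=(\mathrm{id}_R\otimes\mathcal R^\dagger)[\Phi]. \tag{2}
$$

We call $\epsilon=1-f$ the *error* and $M$ the *test* of $\mathcal R$. The test determines the channel, see Supplemental Material (SM) Sec. I. The label "opt" denotes the optimum over all recovery channels.

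Let $\mathsf E$ be the support of $\rho$. By the Schmidt decomposition it is a copy of the environment, and $\rho$ acting on $\mathsf E$ is a copy of the environment's state.

**Definition 1** (Seeded recovery channel). *A seed is a positive definite operator $\sigma$ on $\mathsf E$. Given a seed, let*

$$
Z=\rho^{1/2}\sigma\rho^{1/2},\qquad \Lambda=\sqrt{\operatorname{tr}_R[\omega Z]},\qquad L=\omega^{-1}\otimes\Lambda. \tag{3}
$$

*The recovery $\mathcal R[\sigma]$ is the channel with test $L^{-1}ZL^{-1}$. Its gain is the positive definite operator $G[\sigma]=\rho^{1/2}L^{-1}\rho^{1/2}$ on $\mathsf E$.*

For the Bell input, the seed $\mathbb 1$ gives the Petz recovery, and the seed $\rho^{\alpha-1}$ gives the power-$\alpha$ recovery of Ref. [7]. For any input, we have the following.

**Proposition 1.** *The SW recovery is $\mathcal R[\rho]$.*

Thus SW recovery coincides with Tyson's quadratic recovery. This identification is essentially known [6,13], and we include a proof in SM Sec. I. It lets us quote the strongest previous guarantee as a statement about SW.

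**Theorem** (Quadratic case of Theorem 1 of Ref. [7]).

$$
f_\mathrm{SW}\ge\frac{2f_\mathrm{opt}^{3/2}}{1+f_\mathrm{opt}^{1/2}}. \tag{4}
$$

We now improve the seed.

**Definition 2** (SW hierarchy). *Let $\sigma_1=\rho$ and*

$$
\sigma_{k+1}=\exp\big(\ln\sigma_k+2\ln G[\sigma_k]\big), \tag{5}
$$

*with all matrix functions taken on $\mathsf E$. Level $k$ of the hierarchy is $\mathcal R_k=\mathcal R[\sigma_k]$, and $f_k=f(\mathcal R_k)$.*

There is no step size or other free parameter. In this notation the Reimpell–Werner step is $\sigma\mapsto G\sigma G$, and the gain operator also appears in Ref. [9]. The two updates agree when $\sigma$ and $G$ commute.

Our main result bounds the losses of all levels at once.

**Theorem 1** (Total loss of the hierarchy). *For every finite-dimensional code, noise channel and input state,*

$$
\prod_{k=1}^\infty\frac{f_k}{f_\mathrm{opt}}\ \ge\ \sqrt{f_\mathrm{opt}}. \tag{6}
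$$

The proof is in SM Sec. II. Every factor is at most one, so $f_k\to f_\mathrm{opt}$. Moreover, for each $\delta>0$, fewer than $1/(2\delta)$ levels can have $f_k<f_\mathrm{opt}^{1+\delta}$.

**Corollary 1** (Two-way bound). *Let $\mathcal R^{(n)}$ be the best of $\mathcal R_1,\dots,\mathcal R_n$, with fidelity $F^{(n)}_\mathrm{e}$ and error $\epsilon^{(n)}$. Then*

$$
(F_\mathrm{e}^\mathrm{opt})^{1+\frac1{2n}}\le F_\mathrm{e}^{(n)}\le F_\mathrm{e}^\mathrm{opt}. \tag{7}
$$

*In particular,*

$$
\epsilon^{(n)}\le\Big(1+\frac1{2n}\Big)\epsilon_\mathrm{opt},\qquad F_\mathrm{e}^\mathrm{opt}-F_\mathrm{e}^{(n)}\le\frac1{2en}. \tag{8}
$$

*Proof.* The first $n$ factors of Eq. (6) have product at least $f_\mathrm{opt}^{1/2}$, so the largest is at least $f_\mathrm{opt}^{1/(2n)}$. This gives Eq. (7). For $x\in(0,1]$ and $\delta>0$, we have $1-x^{1+\delta}\le(1+\delta)(1-x)$ and $x-x^{1+\delta}\le\delta x\ln(1/x)\le\delta/e$. These give Eq. (8). ∎

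Two levels already improve on Eq. (4) whenever $f_\mathrm{opt}<1$, because $2f^{1/4}<1+f^{1/2}$ for $f<1$.

Now consider a family of codes on $N$ qudits with noise strength $p$, and let $n=n(N)$ grow arbitrarily slowly. By Corollary 1, the scheme $\mathcal R^{(n)}$ reproduces the optimal scheme throughout the phase diagram:

- Below threshold, its error is $(1+o(1))\,\epsilon_\mathrm{opt}$, so even the prefactor is optimal.
- Near threshold, its fidelity differs from the optimal one by $o(1)$ uniformly in $p$, so any limiting scaling function is the same.
- Above threshold, $-\ln F_\mathrm{e}^{(n)}=(1+o(1))(-\ln F_\mathrm{e}^\mathrm{opt})$, so any exponential decay rate is the same.

For the first level, we can determine the worst case exactly.

**Theorem 2** (Exact worst case of SW recovery). *Let*

$$
h(t)=(1-t)^2+\frac{2t}{1+\sqrt{1-t^2}},\qquad \kappa=2-\min_{0\le t\le1}h(t)=1.2232\ldots \tag{9}
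$$

*For every finite-dimensional code, noise channel and input state,*

$$
\epsilon_\mathrm{opt}\le\epsilon_\mathrm{SW}\le\kappa\,\epsilon_\mathrm{opt}. \tag{10}
$$

*No smaller constant holds in all dimensions, even for the Bell input and arbitrarily small $\epsilon_\mathrm{opt}$.*

The bound is proved in SM Sec. III, and its sharpness in SM Sec. IV C. Equation (4) remains the stronger statement at low fidelity. Equation (10) is the sharp one in the regime of successful error correction.

***Pauli noise with classical and quantum syndromes —*** We now compare the hierarchy with Eq. (1). Throughout this part we use the Bell input. Let $U_\ell$ be distinct logical Pauli operators, let $Q=AS$, and consider the *flagged Pauli channel*

$$
X\mapsto\sum_\ell U_\ell XU_\ell^\dagger\otimes\rho_\ell,\qquad \rho_\ell\ge0,\quad\sum_\ell\operatorname{tr}\rho_\ell=1. \tag{11}
$$

Up to a unitary on $Q$, a qubit stabiliser code under Pauli noise has this form, with $\rho_\ell=\sum_sp(\ell,s)|s\rangle\langle s|$. Non-commuting $\rho_\ell$ describe a quantum syndrome. The following statements are proved in SM Sec. IV.

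**Proposition 2.** *For a qubit stabiliser code under Pauli noise, $\mathcal R_k$ measures the syndrome and samples its correction from $q_{2k}(\ell|s)$.*

The hierarchy is therefore the family we asked for. Pauli noise also shows that Corollary 1 has the right dependence on $n$.

**Proposition 3.** *Restrict to qubit stabiliser codes, of any logical dimension, under Pauli noise. For each $n$, the exponent $1+1/(2n)$ in Eq. (7) cannot be lowered, and $\epsilon^{(n)}/\epsilon_\mathrm{opt}$ can exceed $1+1/(8n)$. The largest value of $\epsilon_\mathrm{SW}/\epsilon_\mathrm{opt}$ is $(1+\sqrt2)/2=1.2071\ldots$*

General noise thus costs nothing in the exponent, although it does raise the SW constant. The examples approaching $\kappa$ have one error whose flag is a uniform superposition of the flags of many others.

The power-$\alpha$ recoveries also reduce to Eq. (1), but they do not approach the optimum uniformly.

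**Proposition 4.** *For every $\alpha\ge1$, there is a flagged Pauli channel on one logical qubit for which $\mathcal R[\rho^{\alpha-1}]$ has error greater than $1.08\,\epsilon_\mathrm{opt}$.*

Finally, the flags in Eq. (11) can be any ensemble, so our results apply to state discrimination.

**Corollary 2** (State discrimination). *Let $\{\rho_\ell\}$ be a finite ensemble in finite dimension, with priors included and optimal guessing probability $P$. The hierarchy gives explicit measurements, the best of the first $n$ of which succeeds with probability at least $P^{1+1/(2n)}$. The first is the quadratically weighted measurement*

$$
M_\ell=\Big(\sum_j\rho_j^2\Big)^{-1/2}\rho_\ell^2\Big(\sum_j\rho_j^2\Big)^{-1/2}. \tag{12}
$$

*Its error is at most $\kappa(1-P)$, and $\kappa$ is the best constant even for pure states.*

***Discussion and Outlook —*** The number of levels needed for a given relative accuracy is independent of the code and the noise. Each level still involves matrices whose size is in general exponential in $N$, and we make no claim about efficient circuits. It would be useful to find structured noise, such as amplitude damping on CSS codes, for which the second level can be evaluated.

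The proof of Theorem 1 never uses $\rho_R=\omega$. For any bipartite state and $\omega=\mathbb 1/d$, one has $-\log_2f_\mathrm{opt}=H_{\min}(R|Q)+\log_2d$ [14]. Hence $n$ levels determine the distance of the conditional min-entropy from its least possible value within a factor $1+1/(2n)$.

Three questions remain open:

(A) We have not shown that $f_k$ is monotone for general noise, which is why Corollary 1 takes the best of the first $n$ levels.

(B) For $n\ge2$, we know the worst-case relative excess error only within a factor of four.

(C) Our examples approach $\kappa$ as the logical dimension grows. The sharp constant for one logical qubit may be smaller.

---

# Supplemental Material

We use three standard facts. The functions $\ln x$, $x^{1/2}$ and $-x^{-1/2}$ are operator monotone [15]. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+K}\le\operatorname{tr}[e^He^K]$ for Hermitian $H,K$ [15]. The relative entropy of two states is non-negative.

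## I. TESTS, SEEDS AND PROOF OF PROPOSITION 1

**Tests.** The operator $\omega^{-1/2}M\omega^{-1/2}$ is the Choi matrix of $\mathcal R^\dagger$. This map is completely positive and unital exactly when

$$
M\ge0,\qquad\operatorname{tr}_R[\omega^{-1}M]=\mathbb 1_Q. \tag{S1}
$$

Recovery channels therefore correspond one-to-one with solutions of Eq. (S1). Every test satisfies

$$
M\le\mathbb 1,\qquad\operatorname{tr}[M(\omega^{-1}\otimes\Lambda)]=\operatorname{tr}\Lambda\quad\text{for all }\Lambda\text{ on }Q. \tag{S2}
$$

The first statement follows from $\Phi\le\mathbb 1$ and unitality, and the second from Eq. (S1).

For $X\ge0$ on $RQ$, define the positive linear map

$$
\Gamma(X)=\omega^{-2}\otimes\operatorname{tr}_R[\omega X]. \tag{S3}
$$

Suppose $\Lambda=(\operatorname{tr}_R[\omega X])^{1/2}$ is invertible, so that $\Gamma(X)^{-1/2}=\omega\otimes\Lambda^{-1}$. Operators on $R$ can be cycled under $\operatorname{tr}_R$, and so

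$$
\operatorname{tr}_R\big[\omega^{-1}\Gamma(X)^{-1/2}X\,\Gamma(X)^{-1/2}\big]=\Lambda^{-1}\operatorname{tr}_R[\omega X]\Lambda^{-1}=\mathbb 1_Q.
$$

Hence $\Gamma(X)^{-1/2}X\,\Gamma(X)^{-1/2}$ is a test. It is at most $\mathbb 1$, which gives

$$
X\le\Gamma(X). \tag{S4}
$$

By continuity, Eq. (S4) holds for all $X\ge0$.

**Seeds.** In Definition 1, $Z$ is at least a positive multiple of $\rho$. Since $\omega>0$ and $\rho_Q>0$, the operator $\Lambda$ is invertible. As $L^2=\Gamma(Z)$, the channel $\mathcal R[\sigma]$ is well defined.

Write $G=G[\sigma]$ and $\mu=\operatorname{tr}\Lambda$. Then

$$
\operatorname{tr}[\sigma G]=\operatorname{tr}[ZL^{-1}]=\mu,\qquad
\operatorname{tr}[\sigma G^2]=\operatorname{tr}[\rho L^{-1}ZL^{-1}]=f(\mathcal R[\sigma]). \tag{S5}
$$

Now let $M$ be *any* test, and put $\tau=\rho^{1/2}M\rho^{1/2}$, an operator on $\mathsf E$. We claim that

$$
0\le\tau\le\rho,\qquad\operatorname{tr}\tau=\operatorname{tr}[\rho M],\qquad\operatorname{tr}[\tau G^{-1}]\le\mu. \tag{S6}
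$$

The first two statements are immediate from $0\le M\le\mathbb 1$. For the third, regard $V=L^{-1/2}\rho^{1/2}$ as an injective map from $\mathsf E$ to $RQ$. Then $G=V^\dagger V$, so $VG^{-1}V^\dagger$ is an orthogonal projector. Hence $\rho^{1/2}G^{-1}\rho^{1/2}\le L$. Taking the trace against $M$ and using Eq. (S2) proves the claim.

**Proof of Proposition 1.** Let $|\Psi\rangle=\sum_a\sqrt{r_a}|\psi_a\rangle_{RQ}|a\rangle_E$ be a Schmidt decomposition of the purified noisy state. The vector $|\chi\rangle=\sum_a\sqrt{r_a}|a\rangle_{E'}|a\rangle_E$ purifies the environment. SW recovery applies the isometry $W:Q\to AE'$ that maximises $|\langle\Phi|\langle\chi|W|\Psi\rangle|$, and discards $E'$. Measuring $E'$ before discarding it gives the usual description as a measurement followed by a conditional rotation.

Write $W=\sum_aK_a\otimes|a\rangle_{E'}$, with $r_a=0$ for any additional basis vectors, and put $|m_a\rangle=K_a^\dagger|\Phi\rangle$. These vectors are constrained only by the condition that $M=\sum_a|m_a\rangle\langle m_a|$ is a test. With $L$ and $\mu$ belonging to the seed $\rho$, the Cauchy–Schwarz inequality bounds the squared overlap by

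$$
\Big|\sum_ar_a\langle m_a|\psi_a\rangle\Big|^2\le\operatorname{tr}[ML]\,\operatorname{tr}[\rho^2L^{-1}]=\mu^2.
$$

Equality holds exactly when $|m_a\rangle=r_aL^{-1}|\psi_a\rangle$, up to a common phase. This choice is allowed, since it gives the test $L^{-1}\rho^2L^{-1}$ of $\mathcal R[\rho]$. ∎

## II. PROOF OF THEOREM 1: TOTAL LOSS OF THE HIERARCHY

Write $G_k$ and $\mu_k$ for the quantities belonging to $\sigma_k$, and put $z_k=\operatorname{tr}\sigma_k$, so that $z_1=1$. Let $f=f_\mathrm{opt}$, which is positive because $f_1=\operatorname{tr}[\rho G_1^2]>0$. Let $\tau$ be the operator in Eq. (S6) for an optimal test. We bound

$$
\Delta_n=\operatorname{tr}[\tau(\ln\sigma_{n+1}-\ln\rho)]=2\sum_{k=1}^n\operatorname{tr}[\tau\ln G_k] \tag{S7}
$$

from both sides.

*Lower bound.* Apply Jensen's inequality to the spectral distribution of $G_k^{-1}$ in the state $\tau/f$. With Eq. (S6), this gives

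$$
\operatorname{tr}[\tau\ln G_k]\ge-f\ln\frac{\operatorname{tr}[\tau G_k^{-1}]}{f}\ge f\ln\frac f{\mu_k}. \tag{S8}
$$

*Upper bound.* Since $\tau\le\rho$, we have $\ln(\tau+\delta)\le\ln(\rho+\delta)$ for $\delta>0$. Taking the trace against $\tau$ and letting $\delta\to0$ gives $\operatorname{tr}[\tau\ln\tau]\le\operatorname{tr}[\tau\ln\rho]$. The relative entropy of $\tau/f$ to $\sigma_{n+1}/z_{n+1}$ is non-negative, so

$$
\Delta_n\le\operatorname{tr}[\tau(\ln\sigma_{n+1}-\ln\tau)]\le f\ln\frac{z_{n+1}}f. \tag{S9}
$$

Combining Eqs. (S7)–(S9), dividing by $f$ and exponentiating yields

$$
f^{2n+1}\le z_{n+1}\prod_{k=1}^n\mu_k^2. \tag{S10}
$$

It remains to express the right side through the fidelities. By Eq. (S5), the Cauchy–Schwarz and Golden–Thompson inequalities give, respectively,

$$
\mu_k^2=(\operatorname{tr}[\sigma_kG_k])^2\le z_kf_k,\qquad z_{k+1}\le\operatorname{tr}[\sigma_kG_k^2]=f_k. \tag{S11}
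$$

Using $z_1=1$, we obtain

$$
f^{2n+1}\le z_{n+1}\prod_{k=1}^nz_kf_k=\prod_{k=1}^nz_{k+1}f_k\le\prod_{k=1}^nf_k^2. \tag{S12}
$$

Thus $\prod_{k\le n}(f_k/f)\ge\sqrt f$ for every $n$. The partial products are non-increasing, and Eq. (6) follows. ∎

## III. PROOF OF THEOREM 2: UPPER BOUND ON THE SW ERROR

In this section $L$, $G$ and $\mu$ belong to the seed $\rho$, and $M$ is an optimal test. Put $c=\min h=2-\kappa$. By Eq. (S5), $\operatorname{tr}[\rho(\mathbb 1-G)^2]=1-2\mu+f_\mathrm{SW}$, so

$$
2\epsilon_\mathrm{opt}-\epsilon_\mathrm{SW}=2(\mu-f_\mathrm{opt})+\operatorname{tr}[\rho(\mathbb 1-G)^2]. \tag{S13}
$$

We must show that this is at least $c\,\epsilon_\mathrm{opt}$.

### A. A lower bound on $\mu-f_\mathrm{opt}$

Let $D=\rho(\mathbb 1-M)\rho$, so that $0\le D\le\rho^2$. For $0\le s<1$, define

$$
\Lambda_s=\sqrt{\operatorname{tr}_R[\omega(\rho^2-sD)]},\qquad L_s=\omega^{-1}\otimes\Lambda_s.
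$$

These are positive definite because $\rho^2-sD\ge(1-s)\rho^2$. Also $L_0=L$ and $\operatorname{tr}\Lambda_0=\mu$.

We have $\rho M\rho=\rho^2-D\le\rho^2-sD$. The Cauchy–Schwarz inequality and Eq. (S2) then give

$$
f_\mathrm{opt}^2=(\operatorname{tr}[M\rho])^2\le\operatorname{tr}[ML_s]\,\operatorname{tr}[L_s^{-1}\rho M\rho]\le(\operatorname{tr}\Lambda_s)^2. \tag{S14}
$$

By Eq. (S4), $L_s^2=L^2-s\Gamma(D)\le L^2-sD$. Hence $L_s^{-1}\ge(L^2-sD)^{-1/2}$, and

$$
-\frac{d}{ds}\operatorname{tr}\Lambda_s=\frac12\operatorname{tr}[DL_s^{-1}]\ge\frac12\operatorname{tr}\big[D(L^2-sD)^{-1/2}\big]=-\frac d{ds}\operatorname{tr}\sqrt{L^2-sD}.
$$

Integrating from $0$, using Eq. (S14) and letting $s\to1$, we find

$$
\mu-f_\mathrm{opt}\ge\operatorname{tr}L-\operatorname{tr}\sqrt{L^2-D}. \tag{S15}
$$

For $X\ge0$ and $B>0$, expanding $\|B^{1/2}-X^{1/2}B^{-1/2}\|_2^2\ge0$ gives $2\operatorname{tr}\sqrt X\le\operatorname{tr}B+\operatorname{tr}[XB^{-1}]$. Therefore, for every $B>0$ on $RQ$,

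$$
2(\mu-f_\mathrm{opt})\ge\operatorname{tr}[2L-B-L^2B^{-1}]+\operatorname{tr}[(\mathbb 1-M)\rho B^{-1}\rho]. \tag{S16}
$$

### B. Reduction to scalar inequalities

Equation (S4) gives $\rho^2\le L^2$, and hence $\rho\le L$. So $H=L^{-1/2}\rho L^{-1/2}$ has spectrum in $[0,1]$. For a real function $g$ on $[0,1]$, write

$$
\{g\}=L^{1/2}g(H)L^{1/2}.
$$

This is linear in $g$, and is positive semidefinite when $g\ge0$. We have $\{1\}=L$ and $\{t\}=\rho$. We also have $\{t^{j+1}\}=\rho^{1/2}G^j\rho^{1/2}$ for $j=1,2$, so that

$$
\operatorname{tr}[\rho(\mathbb 1-G)^2]=\operatorname{tr}\{t(1-t)^2\},\qquad\epsilon_\mathrm{opt}=\operatorname{tr}[(\mathbb 1-M)\{t\}].
$$

Choose $B=\{b\}$ for a strictly positive function $b$. Then $B^{-1}=L^{-1/2}b(H)^{-1}L^{-1/2}$, which gives

$$
\operatorname{tr}[L^2B^{-1}]=\operatorname{tr}\{1/b\},\qquad\rho B^{-1}\rho=\{t^2/b\}.
$$

Substituting into Eqs. (S13) and (S16), we obtain

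$$
\kappa\,\epsilon_\mathrm{opt}-\epsilon_\mathrm{SW}\ge\operatorname{tr}[M\{g_0\}]+\operatorname{tr}[(\mathbb 1-M)\{g_1\}], \tag{S17}
$$

where

$$
g_0=t(1-t)^2-\frac{(1-b)^2}b,\qquad g_1=g_0+\frac{t^2}b-ct.
$$

Since $0\le M\le\mathbb 1$, it suffices to choose $b(t)>0$ that makes both $g_0$ and $g_1$ non-negative.

### C. The choice of $b$

For $0\le t\le3/5$, take $b=\sqrt{1-t^2}\ge4/5$. Then

$$
\frac{(1-b)^2}b=\frac{t^4}{b(1+b)^2}\le\frac t{12}\le\frac{4t}{25}\le t(1-t)^2,
$$

so $g_0\ge0$. Also $g_1=t(1-t)^2+2(1-b)-ct=t\,(h(t)-c)\ge0$.

For $3/5<t\le1$, take $b=(1+t)/2$. Then

$$
g_0=t(1-t)^2\Big(1-\frac1{2t(1+t)}\Big)\ge\frac{23}{48}\,t(1-t)^2\ge0,
$$

and

$$
\frac{g_1}t+c\ge\frac{23}{48}(1-t)^2+\frac{2t}{1+t}.
$$

If $t\ge2/3$, the last term alone is at least $4/5$. If $3/5<t<2/3$, the right side is at least $23/432+3/4>4/5$. Since $c\le h(1/2)=17/4-2\sqrt3<4/5$, we have $g_1\ge0$ in both cases.

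This proves Eq. (10). ∎

## IV. FLAGGED PAULI CHANNELS

### A. Block structure, Proposition 2 and the bounds in Corollary 2

For Eq. (11) with the Bell input, $\rho=\sum_\ell\Phi_\ell\otimes\rho_\ell$. Here the $\Phi_\ell=U_\ell\Phi U_\ell^\dagger$ are mutually orthogonal rank-one projectors with $\operatorname{tr}_R\Phi_\ell=\mathbb 1_A/d$.

Take a seed $\sigma=\sum_\ell\Phi_\ell\otimes\sigma^\ell$, and put $Z_\ell=\rho_\ell^{1/2}\sigma^\ell\rho_\ell^{1/2}$ and $Y=(\sum_\ell Z_\ell)^{1/2}$. Equation (3) gives $L=\mathbb 1_{RA}\otimes Y$. The test and the gain are then

$$
\sum_\ell\Phi_\ell\otimes Y^{-1}Z_\ell Y^{-1},\qquad\sum_\ell\Phi_\ell\otimes\rho_\ell^{1/2}Y^{-1}\rho_\ell^{1/2}. \tag{S18}
$$

This is the test of the channel that measures $S$ with effects $M_\ell=Y^{-1}Z_\ell Y^{-1}$ and applies $U_\ell^\dagger$. Its value of $f$ is the success probability $\sum_\ell\operatorname{tr}[\rho_\ell M_\ell]$. The update (5) preserves the block form, so every level is of this kind.

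Now let $\rho_\ell=\sum_sp(\ell,s)|s\rangle\langle s|$. Suppose that $\sigma_k$ has eigenvalue $a_k(s)\,p(\ell,s)^{2k-1}$ on $\Phi_\ell\otimes|s\rangle\langle s|$, as it does for $k=1$. Then $Y$ is diagonal and the gain has eigenvalue $p(\ell,s)/Y(s)$. So $\sigma_{k+1}$ has the same form, with $a_{k+1}=a_k/Y^2$. By induction, level $k$ has $M_\ell=\sum_sq_{2k}(\ell|s)|s\rangle\langle s|$. This proves Proposition 2.

For Corollary 2, take enough logical qubits to assign a distinct $U_\ell$ to each member of the ensemble. Measuring the flag optimally and correcting is a recovery, so $f_\mathrm{opt}\ge P$. The two bounds now follow from Corollary 1 and Eq. (10). Sharpness is shown in Sec. IV C.

### B. Proof of Proposition 3

For Pauli noise, $\rho\le\mathbb 1_{RA}\otimes\sum_s\max_\ell p(\ell,s)|s\rangle\langle s|$. By Eq. (S2), $f_\mathrm{opt}\le\sum_s\max_\ell p(\ell,s)$, so the ML decoder is exactly optimal.

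Fix a syndrome, and rescale its weights so that the largest is $1$ and the other non-zero ones are $x_i\le1$. The ML error is $\sum_ix_i$. The error of $q_\alpha$ exceeds it by

$$
\frac{\sum_ix_i^\alpha(1-x_i)}{1+\sum_ix_i^\alpha}\le\sum_ix_i\,r_\alpha(x_i),\qquad r_\alpha(x)=\frac{1-x}{x(1+x^{-\alpha})}. \tag{S19}
$$

Equality holds when there is a single $x_i$, as for phase flips on one unencoded qubit. Note that $r_\alpha(x)$ is non-increasing in $\alpha$.

The maximum of $r_2$ is $(\sqrt2-1)/2$, attained at $x=\sqrt2-1$. This gives the SW constant. For $x=2n/(2n+1)$ and every $k\le n$,

$$
r_{2k}(x)\ge r_{2n}(x)\ge\frac1{2n(1+e)}>\frac1{8n}.
$$

This gives the lower bound on $\epsilon^{(n)}/\epsilon_\mathrm{opt}$.

For the exponent, let $w$ be a positive integer and $m=w^{2n+1}$. On sufficiently many unencoded qubits, give one Pauli error weight $w$, and give $m$ others weight $1$ each. Then, for every $k\le n$,

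$$
f_\mathrm{opt}=\frac w{w+m}\ge\frac{w^{-2n}}2,\qquad f_k=\frac{w^{2k+1}+m}{(w+m)(w^{2k}+m)}\le2w^{-2n-1}.
$$

Letting $w\to\infty$ rules out $\max_{k\le n}f_k\ge f_\mathrm{opt}^\gamma$ for every $\gamma<1+1/(2n)$. ∎

### C. Sharpness of $\kappa$

Let $S=\mathbb C^m$, $|v\rangle=m^{-1/2}\sum_{\ell=1}^m|\ell\rangle$, and $x=\tan\theta$ with $0<\theta<\pi/2$. Take the pure flags

$$
\rho_0=\frac{x|v\rangle\langle v|}{m+x},\qquad\rho_\ell=\frac{|\ell\rangle\langle\ell|}{m+x}\quad(1\le\ell\le m). \tag{S20}
$$

Measuring in the basis $|\ell\rangle$ fails only on the error labelled $0$. So both $\epsilon_\mathrm{opt}$ and $1-P$ are at most $x/(m+x)$, which tends to zero as $m\to\infty$.

For the SW seed,

$$
Y^2=\frac{\mathbb 1+x^2|v\rangle\langle v|}{(m+x)^2},\qquad Y^{-1}=(m+x)\big(\mathbb 1-(1-\cos\theta)|v\rangle\langle v|\big).
$$

Each flag $\ell\ge1$ is identified with probability $(1-(1-\cos\theta)/m)^2$. The flag $0$ is identified with probability $x^2\cos^2\theta=\sin^2\theta$. Hence

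$$
(m+x)\,\epsilon_\mathrm{SW}=2(1-\cos\theta)-\frac{(1-\cos\theta)^2}m+x\cos^2\theta,
$$

and

$$
\lim_{m\to\infty}\frac{\epsilon_\mathrm{SW}}{x/(m+x)}=\cos^2\theta+\frac{2(1-\cos\theta)}{\tan\theta}=2-h(\sin\theta). \tag{S21}
$$

The supremum over $\theta$ is $\kappa$. This completes the proofs of Theorem 2 and Corollary 2. ∎

### D. Proof of Proposition 4

Take two errors, the identity and a phase flip, with weights $1$ and $x$. The overall normalisation cancels in ratios of errors.

If $\alpha\le4$, use identical flags and $x=7/10$. By Eq. (S19), the error ratio is $1+r_\alpha(x)\ge1+r_4(7/10)>1.08$.

If $\alpha>4$, use unit flag vectors $v_0,v_1$ with a small real overlap $\eta$, and put $y=x^{\alpha/2}$. By Eq. (S18), the recovery measures in the orthonormal basis $e_i=Y^{-1}u_i$, where $u_0=v_0$ and $u_1=yv_1$. The matrix $\langle e_i|u_j\rangle$ is the square root of the Gram matrix of the $u_j$. Its off-diagonal entry is $y\eta/(1+y)+O(\eta^3)$. The unnormalised error is therefore

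$$
|\langle e_1|v_0\rangle|^2+x|\langle e_0|v_1\rangle|^2=\eta^2\frac{y^2+x}{(1+y)^2}+O(\eta^4). \tag{S22}
$$

The choice $y=x$ is also a recovery, so the optimal error is at most $\eta^2x/(1+x)+O(\eta^4)$. As $\eta\to0$, the lower limit of the error ratio is at least

$$
\frac{(y^2+x)(1+x)}{x(1+y)^2}=1+\frac{(x-y)^2}{x(1+y)^2}.
$$

For $x=1/4$ we have $y\le1/16$, so this is at least $1+36/289>1.08$. Taking $\eta$ sufficiently small finishes the proof. ∎
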